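# Identification of Random Coefficient Models with Unknown Functional Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model $Y=h(X)'B$ when the number of random coefficients, their joint distribution, and some or all of the functions $h$ are unknown, and only one cross section is observed. Suppose that $B$ is independent of $X$, satisfies Carleman's condition, and has a density bounded away from zero on some ball. Suppose also that no nonzero complex combination of the coefficients on the unknown functions has all moments equal to zero. Then the model is identified, up to linear reparametrization and among models with no more coefficients, if and only if the distribution is identified given $h$ and $h$ is identified given the distribution. Neither genericity nor independence across coefficients is required. An example shows that the condition on complex moments cannot be dropped. Under related conditions we identify the terms omitted from a polynomial specification, whose coefficient distribution need not be identified. On compact parameter spaces, we give a test for the number of coefficients and a consistent estimator.

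**Keywords:** Random coefficients, nonparametric identification, specification testing, potential outcomes, tomography with unknown directions.

*JEL classification:* C12, C14

## 1 Introduction

Random coefficient models are attractive because they deliver the distribution of individual responses from a cross section in which every individual is seen once. Consider

$$Y=h(X)'B=\sum_{l=1}^k B_lh_l(X),\tag{1.1}$$

where $B$ is independent of $X$ and has distribution $\mu$. Together, $h$ and $\mu$ determine the joint distribution of the potential outcomes $h(x)'B$ across values of $x$. All such conclusions depend on the functions $h$, which are usually chosen by the researcher.

Breunig and Hoderlein [2016] propose tests of this choice. Their work leaves two questions open. If a specification is rejected, can the data tell us which terms are missing? If it is not rejected, could another specification of the same size fit equally well and imply different individual responses? Both questions ask whether $(k,h,\mu)$ is identified when none of its elements is given.

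There are two evident obstacles. First, $\mu$ may not be identified even if $h$ is known. This can happen when the functions $h_l$ satisfy a polynomial identity, as $1,x,x^2$ do. Second, $h$ may not be identified even if $\mu$ is known. This happens when $h(x)'B$ has the same distribution as another linear combination of $B$. One would expect many further obstacles, because a nonlinear change in $h$ might be offset by a change in $\mu$.

Our main result is that there are none, under moment and rank conditions and one further assumption: for every nonzero *complex* vector $v$ that loads only on the coefficients of the unknown functions, some moment $E[(v'B)^m]$ is nonzero. This excludes planar projections of $B$ whose complex moments are those of a rotation invariant distribution. It holds automatically if only one function is unknown, and it holds for every continuous positive density on a box. When the two evident obstacles are absent, no smaller model of the form (1.1) fits the data, and every model of the same size that fits is a linear reparametrization of the true one. The functions $h_l$ need only be measurable, and $X$ may be scalar however large $k$ is.

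To see the difficulty, write $E[Y^m|X]=P_m(h(X))$, where $P_m(v)=E[(v'B)^m]$ is an unknown homogeneous polynomial. Identification follows if $v$ is a rational function of the $P_m(v)$. That is a statement about the complex solutions of the equations $P_m(w)=P_m(v)$, whereas the absence of the second obstacle concerns only real solutions. The two are different in general, as the map $v\mapsto v^3$ shows. We prove that here the real statement implies the complex one. The reason is that one of the polynomials, $P_2$, is a positive definite quadratic form.

**Extensions.** The leading example of Breunig and Hoderlein [2016] is the quadratic Engel curve with random coefficients, in which $\mu$ is only partially identified. Suppose unknown terms are added that are algebraically independent of each other and of $X$. If the second obstacle is absent, we show that these terms are identified, and that not knowing them does not enlarge the identified set for $\mu$. We also describe a large class of alternatives that cannot mimic a polynomial specification, and we discuss binary responses and systems of equations.

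**Related Literature.** Identification and estimation of $\mu$ for known $h$ are studied by Beran and Hall [1992], Beran and Millar [1994], Hoderlein et al. [2010], and Masten [2018]. The role of polynomial identities is established by Cuesta-Albertos et al. [2007] and Gaillac and Gautier [2021]. The latter also observe that known, algebraically independent transformations of one regressor identify $\mu$. Our condition (C1) is the homogeneous version of their support condition.

Unknown functions enter the models of Gautier and Hoderlein [2015], Lewbel and Pendakur [2017], and Breunig [2021]. There, each random coefficient is attached to its own observed regressor, and the number of coefficients is given. In unrestricted nonseparable models, a cross section identifies only certain averages of individual effects (Hoderlein and Mammen [2007]), so some restriction such as (1.1) is needed.

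The closest mathematical work concerns tomography with unknown directions. Goncharov [1988] and Basu and Bresler [2000] recover a planar object from its projections under nondegeneracy conditions on its low order moments, and the use of the polynomials $P_m$ for this purpose goes back to them. Panaretos [2009] studies two-dimensional projections of three-dimensional objects. We allow any unknown dimension and directions of unknown length, and obtain a criterion that is necessary as well as sufficient. Identification through higher moments is in the tradition of Reiersøl [1950].

Our proof combines three classical tools: traces of holomorphic forms (Griffiths [1976]), Gaussian integration by parts (Stein [1981]), and a covering argument familiar from the theory of quotient singularities (Prill [1967]). To our knowledge, the resulting Proposition 1 is new.

**Overview of Paper.** Section 2 states the identification criterion, gives primitive conditions, and introduces the test. Section 3 contains the extensions, and Section 4 concludes. All proofs are in the appendix.

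## 2 The Model and its Identification

### 2.1 Assumptions and Examples

The first $r\ge0$ components of $h$ are known and the remaining $q=k-r$ are unknown. The known components may be an intercept, or the terms of a specification under test. We partition vectors accordingly as $v=(v_{(1)},v_{(2)})$. A prime denotes transposition without complex conjugation, $\sim$ denotes equality in distribution, and a *form* is a homogeneous polynomial.

**Definition 1.** *A structure of dimension $l$ is a pair $(\tilde h,\tilde\mu)$, where $\tilde h$ is a measurable function into $\mathbb R^l$ with $\tilde h_{(1)}=h_{(1)}$, and $\tilde\mu$ is a distribution on $\mathbb R^l$ with finite moments. Let $\tilde B\sim\tilde\mu$ be independent of $X$. The structure is observationally equivalent to $(h,\mu)$ if $(X,\tilde h(X)'\tilde B)\sim(X,Y)$. It is a reparametrization of $(h,\mu)$ if, for some real matrix $A$,*

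$$h(X)=A\tilde h(X)\ \text{ a.s.}\qquad\text{and}\qquad\tilde B\sim A'B.$$

*The model is identified if every observationally equivalent structure of dimension at most $k$ is a reparametrization.*

A reparametrization leaves the joint distribution of potential outcomes unchanged. As in factor analysis, we compare the true model with models that are at least as parsimonious.

**Assumption 1.** *(i) Model (1.1) holds with $B$ independent of $X$, $k\ge2$, and $q\ge1$. (ii) $E[BB']$ is nonsingular, and the components of $h(X)$ are linearly independent. (iii) All moments of $B$ are finite and $\sum_{m\ge1}(E|B|^{2m})^{-1/(2m)}=\infty$.*

Part (ii) removes redundant terms. Part (iii) is Carleman's condition, which ensures that each real combination $v'B$ is determined by its moments.

**Assumption 2.** *For every nonzero $u\in\mathbb C^q$ there is an $m\ge1$ with $E[(u'B_{(2)})^m]\ne0$.*

If Assumption 2 fails at $u$, the real and imaginary parts of $u'B_{(2)}$ are centered and uncorrelated, have equal variances, and satisfy two further equations at every higher order.

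**Example 1** (Distributions satisfying Assumption 2). Given Assumption 1, each of the following is sufficient.

(a) $q=1$. Take $m=2$.

(b) The components of $B_{(2)}$ are independent, bounded, and nonconstant. A failure would give $\prod_lE[\exp(tu_lB_{r+l})]=1$ for all complex $t$. But by Hadamard's factorization theorem, the moment generating function of a bounded nonconstant variable has a complex zero.

(c) $B_{(2)}$ is supported on a closed box with a continuous, strictly positive density. Rotate $u$ by a complex scalar and reflect coordinates so that its $s\ge1$ nonzero entries have positive real parts. If $a$ is the upper corner of the box, dominated convergence gives
$$t^se^{-tu'a}E[\exp(tu'B_{(2)})]\to c\prod_{u_l\neq0}u_l^{-1}\qquad(t\to\infty)$$
for some $c>0$. This is impossible if the expectation is identically one.

### 2.2 The Identification Criterion

The following conditions rule out the two obstacles described in the introduction.

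**(C1)** *No nonzero form $g$ satisfies $g(h(X))=0$ almost surely.*

**(C2)** *For almost every $x$, the only $v\in\mathbb R^k$ with $v_{(1)}=h_{(1)}(x)$ and $v'B\sim h(x)'B$ is $v=h(x)$.*

For instance, (C1) holds for $h(x)=(1,x,e^x,e^{\sqrt2x})'$ if the scalar $X$ has a density. Condition (C2) says that an observer who knew $\mu$ could recover $h(x)$ from the distribution of $Y$ given $X=x$.

**Theorem 2.1.** *Let Assumptions 1 and 2 hold.*

*(i) Under (C1), every observationally equivalent structure has dimension at least $k$.*

*(ii) Under (C1) and (C2), the model is identified. Moreover, every observationally equivalent structure that itself satisfies (C1) is a reparametrization, whatever its dimension.*

*(iii) The model is not identified if (C1) holds and (C2) fails. Nor is it identified if (C1) fails and $\mu$ dominates a positive multiple of Lebesgue measure on some ball.*

**Corollary 2.1.** *Let Assumptions 1 and 2 hold, and let $\mu$ dominate a positive multiple of Lebesgue measure on some ball. Then the model is identified if and only if $\mu$ is identified when $h$ is known and $h$ is identified, up to null sets, when $\mu$ is known.*

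Part (ii) gives a specification test a stronger interpretation. Suppose the data come from a model satisfying its conditions. If a researcher's specification satisfies (C1) and reproduces the distribution of the data, then it also reproduces the joint distribution of potential outcomes. No assumption on the researcher's coefficient distribution beyond finite moments is needed.

The theorem rests on the following algebraic result.

**Proposition 1.** *Let $\Phi=(\Phi_1,\dots,\Phi_s)$ consist of real forms of positive degrees in $k$ variables. Suppose that*

*(a) one component of $\Phi$ is a positive definite quadratic form;*

*(b) $\Phi$ has no zero in $\mathbb C^k\setminus\{0\}$;*

*(c) there is a nonzero $v_0\in\mathbb R^k$ at which the Jacobian matrix $d\Phi$ has rank $k$, and no other real $v$ satisfies $\Phi(v)=\Phi(v_0)$.*

*Then each coordinate of $v$ is a rational function of $\Phi(v)$. In particular, there is a nonzero form $g$ such that, for $v,w\in\mathbb C^k$, the relations $g(v)\ne0$ and $\Phi(w)=\Phi(v)$ imply $w=v$.*

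Uniqueness among real vectors at a single point thus implies uniqueness among complex vectors almost everywhere. Assumption 2 supplies condition (b). The next example shows that Theorem 2.1(ii) is false without it.

**Example 2** (Assumption 2 cannot be dropped). Let $k=3$, $r=0$, $Q(v)=v'v$, and $\omega=e^{2\pi i/3}$. Define real cubic forms by setting, for real $v$,

$$F_1(v)+iF_2(v)=(v_1+iv_2)\big(v_3^2-\omega Q(v)\big),\qquad F_3(v)=v_3^3.$$

Then $|F|^2=(Q-v_3^2)(v_3^4+v_3^2Q+Q^2)+v_3^6=Q^3$. For small $\epsilon>0$,

$$\varphi(v)=e^{-Q(v)/2}+i\epsilon\sum_{l=1}^3F_l(v)e^{-Q(v)/(2+l)}$$

is the characteristic function of a distribution $\mu$ with a positive density. Indeed, its inverse Fourier transform is the standard normal density plus $\epsilon$ times a real function that decays faster. The function $t\mapsto\varphi(tv)$ determines $Q(v)$ and $F(v)$, and these determine $v$. So (C2) holds for every $h$.

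Let $\tilde\varphi$ and $\tilde\mu$ be defined in the same way with $Q(v)v$ in place of $F(v)$. For $w=F(v)/Q(v)$ we have $Q(w)=Q(v)$ and $Q(w)w=F(v)$, so that $\tilde\varphi(tw)=\varphi(tv)$. Take $h(x)=(1,x,e^x)'$, with $X$ having a density, and put $\tilde h=F(h)/Q(h)$. The two structures are observationally equivalent. By (C1), $\tilde h_3=h_3^3/|h|^2$ is not a linear function of $h$. Hence the model is not identified, although Assumption 1, (C1), and (C2) hold. Assumption 2 fails at $(1,i,0)'$.

### 2.3 Primitive Conditions

Call a real matrix $A$ a *symmetry* if $A'B\sim B$ and $(Av)_{(1)}=v_{(1)}$ for all $v$. In two broad classes of distributions, symmetries are the only way in which (C2) can fail.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and suppose that $g(h(X))\neq0$ almost surely for every nonzero form $g$.*

*(i) If the uniqueness required in (C2) holds with positive probability, then (C2) holds.*

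*(ii) Suppose that the convex hull of the support of $B$ is a polytope, or that the components of $B$ are independent and none of $B_{r+1},\dots,B_k$ is normal or constant. Then the model is identified if and only if the identity is the only symmetry.*

The condition on $h$ is equivalent to (C1) when $h$ is real analytic on a connected open set on which $X$ has a density. For such $h$, Example 1(c) shows that *every* continuous positive density on a box without a nontrivial symmetry yields an identified model, regardless of the dependence between the coefficients. Note also that $-I$ is not a symmetry when the model has a known intercept.

### 2.4 The Test Statistic and its Consistency

Let $X\in\mathbb R^p$, let $h_{(1)}$ be continuous, and let $\mathcal H$ be a set of bounded continuous functions that is compact in the supremum norm. Fix $\rho>0$. For $l\ge\max(r,1)$, let $\Theta_l$ consist of the structures $\theta=(f,\nu)$ of dimension $l$ whose unknown functions lie in $\mathcal H$ and whose distribution $\nu$ is supported in $[-\rho,\rho]^l$.

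We use an integrated version of the characteristic function distance, in the manner of Bierens and Wang [2012]. Given an i.i.d. sample and a strictly positive probability density $\varpi$ on $\mathbb R^{p+1}$, define

$$S_n(\theta)=\int\Big|\frac1n\sum_{j=1}^n\Big(e^{itY_j}-\int e^{itf(X_j)'b}\nu(db)\Big)e^{is'X_j}\Big|^2\varpi(s,t)\,ds\,dt$$

and $S_{n,l}=\min_{\Theta_l}S_n$. We reject the hypothesis that the data are generated by an element of $\Theta_l$ if

$$nS_{n,l}>\big(1+\sqrt{2\log(1/\alpha)}\big)^2.$$

Let $\hat k$ be the smallest $l$ with $nS_{n,l}\le\log n$, and let $(\hat h,\hat\mu)$ minimize $S_n$ over $\Theta_{\hat k}$. If there is no such $l$, define them arbitrarily.

**Proposition 3.** *The test has level at most $\alpha$ for every $n$. Suppose that $(h,\mu)\in\Theta_k$ and that Assumptions 1 and 2 and (C1) hold. Then every $l<k$ is rejected with probability approaching one, and $\mathbb P(\hat k=k)\to1$. If (C2) also holds, then for any $x_1,\dots,x_J$ in the support of $X$, the distribution of $(\hat h(x_j)'b)_{j\le J}$ under $\hat\mu$ converges weakly, in probability, to that of $(h(x_j)'B)_{j\le J}$.*

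The critical value is conservative, and we make no claim about rates of convergence.

## 3 Extensions

### 3.1 Partially Identified Models

Let $X\in\mathbb R^p$ and let $h_{(1)}(x)$ list all monomials of degree at most $d$, where $d\ge1$. An example is the quadratic Engel curve with omitted terms,

$$Y=B_1+B_2X+B_3X^2+h_{(2)}(X)'B_{(2)}.$$

For $d\ge2$ condition (C1) fails, and we replace it by

**(C1′)** *No nonzero polynomial $g$ satisfies $g(X,h_{(2)}(X))=0$ almost surely.*

**Theorem 3.1.** *In this setting, let Assumptions 1 and 2, (C1′), and (C2) hold. Then every observationally equivalent structure $(\tilde h,\tilde\mu)$ has dimension at least $k$. If its dimension is $k$, then $h(X)=A\tilde h(X)$ almost surely for an invertible real matrix $A$.*

The number of omitted terms and the span of $h$ are therefore identified. Since $\tilde h(X)'\tilde B=h(X)'(A')^{-1}\tilde B$, the identified set for the distribution of potential outcomes is the same as if $h$ were known. This includes the case $E[B_{(2)}]=0$, in which the omitted terms leave no trace in the mean regression.

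Breunig and Hoderlein [2016] show that polynomials of higher degree cannot mimic a quadratic specification, but caution that other models might. The next result restricts such models. It requires neither (C1) nor (C2).

**Proposition 4.** *Let Assumptions 1 and 2 hold with $r=0$, and let $X$ have a density on $\mathbb R^p$. Suppose that the distribution of $(X,Y)$ is also generated by a polynomial of degree $d$ whose random coefficients are independent of $X$. Then each $h_l$ satisfies, almost surely, an equation*

$$h_l(X)^e+c_1(X)h_l(X)^{e-1}+\dots+c_e(X)=0,\tag{3.1}$$

*where $c_j$ is a polynomial of degree at most $jd$. If $h_l$ is a ratio of entire functions on $\mathbb C^p$, then it is a polynomial of degree at most $d$.*

Under these assumptions, any nonpolynomial rational, exponential, trigonometric, or logistic term changes the distribution of the data in a way that no polynomial model of degree $d$ can match. Assumption 2 matters here: with independent standard normal coefficients, $B_1\cos X+B_2\sin X$ is independent of $X$.

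### 3.2 Binary Response Models and Systems of Equations

Suppose that $Y=1\{h(X)'B<Z\}$, where $(X,Z)$ is independent of $B$ and the special regressor $Z$ has support $\mathbb R$ given $X$. The conditional choice probability then determines the distribution of $h(x)'B$, and conversely. Theorems 2.1 and 3.1 apply without change.

Next, let $Y=H(X)B$ be a vector, with $H$ an unknown matrix valued function. Draw an independent standard normal vector $\tau$. Then $\tau'Y=(H(X)'\tau)'B$ is of the form (1.1) with regressor $(X,\tau)$ and $r=0$. If this scalar model satisfies the conditions of Theorem 2.1(ii), then $H$ and $\mu$ are identified in the same sense.

## 4 Conclusion

Under Assumptions 1 and 2 and conditions (C1) and (C2), the functional form of a model that is linear in its random coefficients need not be chosen in advance. One cross section determines the smallest number of coefficients and, up to a linear map, the functions they multiply and their joint distribution. For distributions with a density bounded below on a ball, the two conditions are also necessary. Rates of convergence, and a description of the identified set when Assumption 2 fails, remain open.

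## Mathematical Appendix

Throughout, $C$ denotes a generic constant. Closures of images of polynomial maps are Zariski closures. We use standard facts on finite maps and normal varieties (Shafarevich [2013]). In particular, a polynomial map on $\mathbb C^k$ with finite fibers has a constant number of points in its fibers outside a proper algebraic subset, and this number is one exactly when the map has a rational inverse on its image. Proposition 1 and Lemma A.1 are proved in the Technical Appendix, which does not rely on the other proofs.

Recall that $P_m(v)=E[(v'B)^m]$ for $v\in\mathbb C^k$, and put

$$\Phi(v)=\big(v_{(1)},P_1(v),\dots,P_M(v)\big).$$

By Assumption 2 and the Hilbert basis theorem, we can fix $M\ge2$ such that $\Phi$ vanishes only at the origin, and such that $\Phi(v)=\Phi(w)$ implies $P_m(v)=P_m(w)$ for all $m$. So $\Phi$ satisfies (a) and (b) of Proposition 1. By Carleman's condition, for real $v$ and $w$,

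$$\Phi(v)=\Phi(w)\iff v_{(1)}=w_{(1)}\ \text{ and }\ v'B\sim w'B.\tag{A.1}$$

For another structure, define $\tilde P_m$ and $\tilde\Phi$ in the same way, with the same $M$. Observational equivalence gives $\tilde P_m(\tilde h(X))=P_m(h(X))$ almost surely for every $m$, and in particular

$$\tilde\Phi(\tilde h(X))=\Phi(h(X))\quad\text{a.s.}\tag{A.2}$$

Conditions (C1) and (C1′) extend to polynomials with complex coefficients by taking real and imaginary parts.

### Proofs of Section 2.

PROOF OF THEOREM 2.1. *Part (i).* Let $(\tilde h,\tilde\mu)$ be observationally equivalent and of dimension $l$. Let $V$ and $\tilde V$ be the closures of $\Phi(\mathbb C^k)$ and $\tilde\Phi(\mathbb C^l)$. Both are irreducible, $\dim\tilde V\le l$, and $\dim V=k$ by Lemma A.1.

Give each coordinate of the target space a weight equal to the degree of the corresponding component of $\Phi$. Since $\tilde V$ is invariant under the weighted dilations, its ideal is generated by weighted homogeneous polynomials. If $F$ is one of them, then $F\circ\Phi$ is a form, and it vanishes at $h(X)$ by (A.2). By (C1) it is zero. Thus $V\subset\tilde V$, and $l\ge k$.

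*Part (ii).* By Lemma A.1, some $k\times k$ minor $D$ of $d\Phi$ is a nonzero form. By (C1), $DP_2$ is nonzero at $h(X)$ with positive probability. Together with (C2) and (A.1), this yields a point $v_0=h(x_0)$ as in Proposition 1(c). Hence $\Phi$ has a rational inverse on $V$.

If $l=k$, then $\tilde V=V$ by irreducibility and dimension. If instead $\tilde h$ satisfies (C1), then $\tilde V=V$ because the argument for the inclusion in part (i) applies in both directions. In either case the image of $\tilde\Phi$ is dense in $V$. So $\psi=\Phi^{-1}\circ\tilde\Phi$ is a well defined rational map from $\mathbb C^l$ to $\mathbb C^k$, and $\Phi\circ\psi=\tilde\Phi$.

By Lemma A.1(i), $|\psi(w)|\le C|w|$ wherever $\psi$ is defined. By Riemann's extension theorem $\psi$ is entire, and by Liouville's theorem $\psi(w)=Aw$ for a complex matrix $A$. Conjugation gives $\Phi(\bar Aw)=\tilde\Phi(w)$ as well. A general point of $V$ has only one preimage under $\Phi$, so $\bar A=A$.

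Now (A.2) reads $\Phi(A\tilde h(X))=\Phi(h(X))$. By (A.1) and (C2), $h(X)=A\tilde h(X)$ almost surely. If $l=k$, then $A$ is invertible by Assumption 1(ii), so $\tilde h$ satisfies (C1) in this case too. For every $m$, the form $\tilde P_m(w)-P_m(Aw)$ vanishes at $\tilde h(X)$ and is therefore zero. Thus $w'\tilde B$ and $w'A'B$ have the same moments for all real $w$. Carleman's condition and the Cramér–Wold theorem give $\tilde B\sim A'B$.

*Part (iii).* Let $\mathcal D$ be the set of real $v$ such that $\Phi(w)=\Phi(v)$ for some real $w\ne v$. It is semialgebraic, and by definable choice (van den Dries [1998, Chapter 6]) there is a Borel function $\sigma$ on $\mathcal D$ that selects such a $w$.

Suppose that (C1) holds and (C2) fails, so that $\mathbb P(h(X)\in\mathcal D)>0$. Choose $v_0$ such that $\mathbb P(h(X)\in\mathcal D\cap O)>0$ for every ball $O$ around $v_0$. By (C1), the support of $h(X)$ is not contained in two hyperplanes through the origin. As $k\ge2$, it therefore contains $k$ linearly independent points other than $v_0$. Choose $O$ so that its closure misses these points.

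Put $\tilde h=\sigma(h)$ on $\{h\in\mathcal D\cap O\}$ and $\tilde h=h$ elsewhere. By (A.1), $(\tilde h,\mu)$ is observationally equivalent. If $h(X)=A\tilde h(X)$, then $A$ fixes the $k$ chosen points, so $A=I$. This contradicts $\mathbb P(\tilde h(X)\ne h(X))>0$.

Suppose finally that $g(h(X))=0$ for a nonzero real form $g$. Let $\eta\neq0$ be a smooth function with compact support in the ball where $\mu$ dominates Lebesgue measure. For small $\epsilon>0$,
$$\tilde\mu(db)=\mu(db)+\epsilon\,(g(\partial)\eta)(b)\,db$$
is a probability measure. The Fourier transform of the perturbation is a nonzero constant times $g\hat\eta$. It is not identically zero, but it vanishes at $th(X)$ for all $t$. So $(h,\tilde\mu)$ is observationally equivalent and $\tilde\mu\ne\mu$. It is not a reparametrization, because $h(X)=Ah(X)$ forces $A=I$. $\square$

PROOF OF COROLLARY 2.1. If $h$ is known and (C1) holds, the conditional moments determine every $P_m$, and hence $\mu$. The last construction above gives the converse. By (A.1) and the selection $\sigma$, the function $h$ is identified for known $\mu$ exactly when (C2) holds. Now apply Theorem 2.1. $\square$

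PROOF OF PROPOSITION 2. *Part (i).* The form $DP_2$ is almost surely nonzero at $h(X)$, so uniqueness with positive probability yields a point as in Proposition 1(c). The form $g$ supplied by that proposition is almost surely nonzero at $h(X)$. This gives (C2).

*Part (ii).* If $A\ne I$ is a symmetry, then $Ah(X)\neq h(X)$ almost surely. So (C2) fails and Theorem 2.1(iii) applies. Suppose now that the identity is the only symmetry, and let

$$Z=\{(v,w)\in\mathbb C^{2k}:\Phi(v)=\Phi(w)\}.$$

The irreducible components of $Z$ are cones, and both projections of $Z$ to $\mathbb C^k$ are finite maps. A component of dimension less than $k$ projects into the zero set of a nonzero form, which $h(X)$ avoids almost surely. To prove (C2), it is thus enough to show that every component $Z_0$ of dimension $k$ is the diagonal.

Both projections of $Z_0$ are onto. We show below that $v=Aw$ on $Z_0$ for some complex matrix $A$. Then $\Phi\circ A=\Phi$, so $A$ is real by Lemma A.1(iii) and is a symmetry by (A.1). Hence $A=I$, as required.

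*Polytopes.* Let $a_j$ denote the vertices, let $L(v)=E[e^{v'B}]$, and let
$$\mathcal T_j=\{v\in\mathbb C^k:\operatorname{Re}a_j'v>\operatorname{Re}a_i'v\text{ for all }i\ne j\}.$$
These sets are nonempty, open, and convex, and their union has full measure. On $\mathcal T_j$ the functions
$$u_t(v)=t^{-1}\log|L(tv)|-\operatorname{Re}a_j'v,\qquad t=1,2,\dots,$$
are subharmonic and nonpositive. They tend to zero at real points, because $a_j$ belongs to the support of $B$.

We use the following compactness theorem (Hörmander [1990, Theorem 4.1.9]). A sequence of subharmonic functions that is bounded above on a connected open set either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function that dominates the pointwise upper limit of the subsequence. Here the limit is nonpositive and vanishes at real points, so it is zero by the maximum principle. Passing to further subsequences, we obtain, for every $j$,

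$$t^{-1}\log|L(tv)|\to\operatorname{Re}a_j'v\quad\text{for almost every }v\in\mathcal T_j.$$

On a dense open subset of $Z_0$, both projections are locally biholomorphic. For each $j$ we can therefore find $i$ and a nonempty open part of this subset on which $v\in\mathcal T_j$ and $w\in\mathcal T_i$. Since $L(tv)=L(tw)$ on $Z$, we get $\operatorname{Re}(a_j'v-a_i'w)=0$ almost everywhere on that part. The holomorphic function $a_j'v-a_i'w$ is then constant on the irreducible set $Z_0$, and it is zero because $0\in Z_0$. The vertices span $\mathbb R^k$ by Assumption 1(ii), so $v$ is a linear function of $w$ on $Z_0$.

*Independent components.* We first show that if $f_1,\dots,f_s$ are nonzero, pairwise nonproportional polynomial functions on $Z_0$, then $f_1^m,\dots,f_s^m$ are linearly independent for all large $m$. Choose a holomorphic disc through a general smooth point of $Z_0$ such that, on the disc, all $f_i(0)$ are nonzero and the logarithmic derivatives $\lambda_i$ at zero are distinct. This is possible because no ratio $f_i/f_j$ is constant. Then $(f_i(z/m)/f_i(0))^m\to e^{\lambda_iz}$ locally uniformly. The limits are linearly independent, which proves the claim.

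Let $\kappa_{l,m}$ be the $m$-th cumulant of $B_l$. Cumulants are polynomials in moments, so on $Z_0$
$$\sum_{l=1}^k\kappa_{l,m}(v_l^m-w_l^m)=0\qquad\text{for all }m.$$
For $l\le r$ we have $v_l=w_l$. Fix $l>r$. The function $v_l$ is not proportional on $Z_0$ to another $v_i$. If it were not proportional to any $w_i$ either, collecting proportional terms and applying the claim would give $\kappa_{l,m}=0$ for all large $m$. The moment generating function of $B_l$ would then be the exponential of a polynomial. By the theorem of Marcinkiewicz [1939], $B_l$ would be normal or constant. So each $v_l$ is a multiple of some $w_i$ on $Z_0$. $\square$

PROOF OF PROPOSITION 3. Let $\theta_0\in\Theta_l$ generate the data. Conditionally on the regressors, $\sqrt{nS_n(\theta_0)}$ is the $L^2(\varpi)$ norm of $n^{-1/2}$ times a sum of independent centered elements, each with second moment at most one. Its mean is thus at most one, and changing one $Y_j$ changes it by at most $2/\sqrt n$. The bounded differences inequality (McDiarmid [1989]) gives

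$$\mathbb P\big(\sqrt{nS_n(\theta_0)}>1+z\big)\le e^{-z^2/2}.\tag{A.3}$$

As $S_{n,l}\le S_n(\theta_0)$, the level is at most $\alpha$.

Each $\Theta_l$ is compact for the uniform and weak topologies. For fixed $(s,t)$, the summands in $S_n$ are bounded and continuous in $\theta$. The uniform law of large numbers and dominated convergence in $(s,t)$ give $\sup_{\Theta_l}|S_n-S|\to0$ in probability. Here $S(\theta)$ is the squared $L^2(\varpi)$ distance between the true characteristic function of $(X,Y)$ and the one implied by $\theta$. The function $S$ is continuous, and it vanishes exactly at observationally equivalent structures.

By Theorem 2.1(i), $\min_{\Theta_l}S>0$ for $l<k$. Together with (A.3), this proves the claims about power and $\hat k$. It also follows that the distance from $(\hat h,\hat\mu)$ to the zero set of $S$ in $\Theta_k$ tends to zero in probability. Under (C2), every element of this set is a reparametrization. By continuity, the corresponding relation $h=A\tilde h$ holds throughout the support of $X$. So all these elements imply the same distribution of potential outcomes at $x_1,\dots,x_J$, and this distribution depends continuously on $\theta$. $\square$

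### Proofs of Section 3.

PROOF OF THEOREM 3.1. Let the other structure have $\tilde q$ unknown functions. Define polynomial maps on $\mathbb C^{p+q}$ and $\mathbb C^{p+\tilde q}$ by
$$\Psi(x,u)=\Phi(h_{(1)}(x),u),\qquad\tilde\Psi(x,\tilde u)=\tilde\Phi(h_{(1)}(x),\tilde u).$$
Both contain $x$ among their components, and $\Psi$ has finite fibers. By (A.2) and (C1′), every polynomial that vanishes on the image of $\tilde\Psi$ vanishes on the image of $\Psi$. Hence $\tilde q\ge q$. From now on let $\tilde q=q$, so that the two images have the same closure.

We show that $\Psi$ has a rational inverse. Otherwise there is a nonzero polynomial $g_1$ such that the fiber through $(x,u)$ has at least two points whenever $g_1(x,u)\ne0$. Let $D$ be a nonzero $q\times q$ minor of $\partial_u\Psi$. By (C1′) and (C2), there is a real point $(x_0,u_0)$ with $g_1D\neq0$ such that $u_0$ is the only real solution of $\Psi(x_0,u)=\Psi(x_0,u_0)$.

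Consider the forms $(s,u)\mapsto\Phi(s\,h_{(1)}(x_0),u)$ in $1+q$ variables. They include $s$ itself, since $h_{(1)}$ contains the constant monomial. They satisfy conditions (a) and (b) of Proposition 1, and they satisfy (c) at $(1,u_0)$. By that proposition, the fiber of $\Psi$ through $(x_0,u)$ is a single point for all $u$ outside a proper algebraic set. This contradicts $g_1(x_0,\cdot)\not\equiv0$.

It follows that there is a rational map $\psi$ with $\Psi(x,\psi(x,\tilde u))=\tilde\Psi(x,\tilde u)$. Lemma A.1(i) gives
$$|\psi(x,\tilde u)|\le C\big((1+|x|)^d+|\tilde u|\big),$$
so $\psi$ is entire. Apply Cauchy's estimates on polydiscs of radius $R$ in $x$ and $R^d$ in $\tilde u$, and let $R\to\infty$. This shows that $\psi$ contains only monomials $x^\alpha\tilde u^\beta$ with $|\alpha|+d|\beta|\le d$. Thus $\psi$ is a linear function of $(h_{(1)}(x),\tilde u)$. Its coefficients are real, by the conjugation argument used for Theorem 2.1.

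By (A.1), (A.2), and (C2), $h_{(2)}(X)=\psi(X,\tilde h_{(2)}(X))$ almost surely. So $h(X)=A\tilde h(X)$, and $A$ is invertible by Assumption 1(ii). $\square$

PROOF OF PROPOSITION 4. The coefficients of the random polynomial are linear combinations of its values at finitely many points $x$, which can be chosen so that these values have the same distributions as $h(x)'B$. They therefore have finite moments. Consequently $P_m(h(X))$ is almost surely a polynomial in $X$ of degree at most $md$.

By Lemma A.1(ii), $v_l$ is integral over $\mathbb C[\Phi]$. Taking the homogeneous part of degree $e$ in a monic equation of degree $e$ gives
$$v_l^e+\sum_{j=1}^eF_j(\Phi(v))v_l^{e-j}=0,$$
where $F_j$ is weighted homogeneous of weight $j$. Substituting $v=h(X)$ yields (3.1).

Let $h_l=f_1/f_2$ with $f_1$ and $f_2$ entire. After clearing denominators, (3.1) is an identity between entire functions on a subset of $\mathbb R^p$ of positive measure, so it holds on $\mathbb C^p$. The usual bound on the roots of a monic polynomial gives $|f_1/f_2|\le C(1+|x|)^d$ wherever $f_2\neq0$. The theorems of Riemann and Liouville complete the proof. $\square$

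### Technical Appendix.

**Lemma A.1.** *Let $\Phi$ consist of real forms of degrees $d_i\ge1$ that satisfy (a) and (b) of Proposition 1.*

*(i) $|v|\le C\max_i|\Phi_i(v)|^{1/d_i}$ for all $v\in\mathbb C^k$.*

*(ii) $\mathbb C[v]$ is a finitely generated module over $\mathbb C[\Phi]$. In particular, $\Phi$ is a finite map, its image has dimension $k$, and some $k\times k$ minor of $d\Phi$ is nonzero.*

*(iii) Every complex matrix $A$ with $\Phi\circ A=\Phi$ is real.*

*Proof.* Part (i) follows from homogeneity and compactness of the unit sphere.

By the Nullstellensatz, there is an $e$ such that every monomial of degree at least $e$ lies in the ideal generated by the $\Phi_i$. Induction on the degree shows that the monomials of degree less than $e$ generate $\mathbb C[v]$ over $\mathbb C[\Phi]$. This proves (ii).

For (iii), make a real change of coordinates so that the quadratic form in (a) is $v'v$. The matrices with $\Phi\circ A=\Phi$ satisfy $A'A=I$ and form a group that is closed under complex conjugation. The group is finite, because each column of $A$ lies in a fixed fiber of $\Phi$. So $\bar A^{-1}A=\bar A'A$ has finite order. It is also Hermitian and positive definite, and hence equals $I$. $\square$

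PROOF OF PROPOSITION 1. We may assume that the quadratic form in (a) is $Q(v)=v'v$ and that $|v_0|=1$. For a polynomial $G$, let $\gamma(G)$ be its expectation under the standard normal distribution on $\mathbb R^k$. Write $dv=dv_1\wedge\dots\wedge dv_k$.

*Step 1: A nonzero Gaussian integral.* Choose components of $\Phi$ such that
$$d\Phi_{i_1}\wedge\dots\wedge d\Phi_{i_k}=D\,dv,\qquad D(v_0)\ne0.$$
The real unit sphere is compact, and $v_0$ is its only point with image $\Phi(v_0)$. Hence every point of the sphere whose image is close enough to $\Phi(v_0)$ lies in a neighborhood of $v_0$ on which $D$ has constant sign. If $\chi\ge0$ is a continuous bump function concentrated near $\Phi(v_0)$, the integral of $\chi(\Phi)D$ over the sphere is therefore nonzero.

By the Weierstrass approximation theorem, the same holds for some polynomial $\chi$, and by linearity for some monomial $\chi$. For this monomial, $G=\chi(\Phi)D$ is homogeneous. Integration in polar coordinates gives

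$$c:=\gamma(G)\ne0.\tag{A.4}$$

*Step 2: An averaging operator.* Let $\mathcal A=\mathbb C[v]\cap\mathbb C(\Phi)$. By Lemma A.1(ii), and because $\mathbb C[v]$ is integrally closed, $\mathcal A$ is the integral closure of $\mathbb C[\Phi]$ in its field of fractions. It is the coordinate ring of a normal variety $W$. The inclusion $\mathcal A\subset\mathbb C[v]$ defines a finite surjective map $\pi:\mathbb C^k\to W$, through which $\Phi$ factors. Its degree is $N=[\mathbb C(v):\mathbb C(\Phi)]$, and we must show that $N=1$.

Let $W^\circ$ be the smooth locus of $W$ and let $U=\pi^{-1}(W^\circ)$. Since $W$ is normal and $\pi$ is finite, $\mathbb C^k\setminus U$ has complex codimension at least two. So $U$ is connected and simply connected, and holomorphic functions on $U$ extend to $\mathbb C^k$.

For a polynomial differential form $\alpha$ on $\mathbb C^k$, define its trace away from the branch locus of $\pi$ by
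$$\pi_*\alpha=\sum_{j=1}^Ns_j^*\alpha,$$
where $s_1,\dots,s_N$ are the local inverses of $\pi$. The trace extends holomorphically to $W^\circ$ (Griffiths [1976]). We recall the reason. Outside a set of codimension two, $\pi$ is locally $(z_1,\dots,z_k)\mapsto(z_1^e,z_2,\dots,z_k)$. Summing over the $e$-th roots of unity retains only terms whose dependence on $z_1$ is $z_1^{ej}$ or $z_1^{ej+e-1}dz_1$ with $j\geq0$. These are pullbacks of holomorphic differential forms. Hartogs' theorem covers the remaining set.

Put $T\alpha=N^{-1}\pi^*\pi_*\alpha$. It is holomorphic on $U$, and hence on $\mathbb C^k$. The algebra $\mathcal A$ is invariant under the dilations $v\mapsto tv$. These therefore act on $W$ compatibly with $\pi$, and $T$ commutes with them. It follows that $T$ preserves degrees of homogeneity and maps polynomial differential forms to polynomial differential forms. In particular,

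$$T(dv)=\lambda\,dv\quad\text{for some constant }\lambda.\tag{A.5}$$

Both $dQ$ and $G\,dv$ are pullbacks from $W$. The definition of $T$ thus gives

$$T(d\alpha)=d(T\alpha),\qquad T(dQ\wedge\alpha)=dQ\wedge T\alpha,\qquad T(G\,dv)=G\,dv.\tag{A.6}$$

*Step 3: $\lambda=1$.* Every polynomial $(k-1)$-form $\eta$ is the contraction of $dv$ with a polynomial vector field $\xi$, and
$$d\eta-\tfrac12dQ\wedge\eta=(\operatorname{div}\xi-v'\xi)\,dv.$$
Gaussian integration by parts gives $\gamma(\operatorname{div}\xi-v'\xi)=0$.

Conversely, every polynomial with Gaussian mean zero can be written as $\operatorname{div}\xi-v'\xi$. Indeed, the operator $f\mapsto\Delta f-v'\nabla f$ multiplies Hermite polynomials of degree $j$ by $-j$, so we may take $\xi=\nabla f$ for a suitable polynomial $f$. Hence there is a polynomial $\eta$ with
$$(G-c)\,dv=d\eta-\tfrac12dQ\wedge\eta.$$
Applying $T$ and using (A.5) and (A.6), we obtain
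$$(G-c\lambda)\,dv=d(T\eta)-\tfrac12dQ\wedge T\eta.$$
Since $T\eta$ is polynomial, $0=\gamma(G-c\lambda)=c(1-\lambda)$. By (A.4), $\lambda=1$.

*Step 4: $N=1$.* We now know that $dv=\pi^*(N^{-1}\pi_*dv)$ on $U$, where $\pi_*dv$ is holomorphic on $W^\circ$. As $dv$ has no zeros, neither has the Jacobian determinant of $\pi$ on $U$. So $\pi:U\to W^\circ$ is a proper local biholomorphism, and thus a covering with $N$ sheets. Because $U$ is simply connected, this covering has exactly $N$ deck transformations.

Let $\sigma$ be one of them. It extends to an entire map with $\Phi\circ\sigma=\Phi$. By Lemma A.1(i), $|\sigma(v)|\le C|v|$, so $\sigma(v)=Av$ for some matrix $A$. By Lemma A.1(iii), $A$ is real. Condition (c) then gives $Av_0=v_0$. Differentiating $\Phi\circ A=\Phi$ at $v_0$ yields $d\Phi(v_0)A=d\Phi(v_0)$, and the rank condition gives $A=I$. Hence $N=1$.

We can therefore write $v\,F_0(\Phi(v))=F(\Phi(v))$ for a polynomial $F_0$ with $F_0\circ\Phi\not\equiv0$ and a vector $F$ of polynomials. Taking homogeneous parts, we may assume that $g=F_0\circ\Phi$ is a nonzero form. If $g(v)\ne0$ and $\Phi(w)=\Phi(v)$, this identity gives $w=v$. $\square$
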